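# Pricing with Side Information: A Threshold at Third-Order Dominance for a Single Regular Bidder

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the signals model of Devanur, Huang, and Psomas (2016), a seller learns from value-signal pairs, and a higher signal is assumed to give a first-order dominating value distribution. For one bidder with regular conditional distributions, they obtain a $1-O(\epsilon)$ approximation from $\tilde O(q^{-1}\epsilon^{-3})$ samples. Here the top $q$ fraction of signals carries at most an $\epsilon$ fraction of the revenue.

We determine how far the dominance assumption can be weakened in this setting. Up to logarithmic factors, the bound survives under third-order stochastic dominance. It fails under fourth-order dominance. For every fixed order $k\ge2$ and $q\le\epsilon/4$, we prove a lower bound of $\Omega(q^{-1}\epsilon^{-k})$, and we match it up to logarithmic factors for every odd $k\ge3$. Regularity is essential: for arbitrary distributions on $[1,4]$, the sample complexity is $\tilde\Theta(\epsilon^{-k-2})$ for every fixed $k\ge2$.

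## 1 Introduction

Myerson's theory [11] tells a seller how to price when the value distribution is known. A seller who also observes something about the bidder, such as a score or an income, needs one such distribution for every possible observation. Past data will rarely contain the same observation twice, so learning requires an assumption that relates these distributions.

**Sample Complexity.** Devanur, Huang, and Psomas [2] assume that the distributions increase with the signal in first-order stochastic dominance. Any price then earns at least as much on the current bidder as on bidders with lower signals. For one regular bidder, this gives an upper bound of $\tilde O(q^{-1}\epsilon^{-3})$, where $q$ is their tail parameter. Their lower bound matches it, up to logarithmic factors, when $q=\Theta(\epsilon)$.

**Side Information.** First-order dominance forbids any two demand curves to cross. It thus excludes a signal that predicts the dispersion of values. The standard weaker assumptions are second-order dominance, which allows changes in dispersion, third-order dominance, which also allows changes in skewness, and so on [5, 12]. Under these orders, a price that works well at one signal may earn nothing at a higher one. We ask: *how weak can the order be before the bound of [2] fails?*

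For one regular bidder, the answer is order three. Up to logarithmic factors, the bound holds at orders two and three. Order four costs at least another factor of $1/\epsilon$, even for distributions with a monotone hazard rate (MHR).

**Techniques.** The lower bound hides a bit in a window of width about $\epsilon$ around the monopoly price. The two alternatives have the same first $k-1$ moments. This lets us place $\epsilon^{-k}$ independent bits in one chain of order $k$.

The upper bound rests on a structural theorem. Along a regular chain of odd order $k\ge3$ with revenues $\Theta(1)$, some near-optimal price has total variation $\tilde O(\epsilon^{1-k})$. We then show that revenue maximization with a total variation penalty competes with this price.

The structural theorem also explains the threshold. The instances of [2] force about $1/\epsilon$ price swings of size $1/\epsilon$. Ours force $\epsilon^{-k}$ swings of size $\epsilon$. The two totals agree at $k=3$.

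The proof of the structural theorem is an amortized analysis. Each forced price movement consumes a quadratic energy. That argument breaks near a *cliff*, where the revenue curve falls steeply just after its peak. A separate multiscale argument shows that cliffs cannot move often.

**Extensions.** Without regularity, bits can be hidden at $1/\epsilon$ different prices. For values in $[1,4]$, we show that this costs exactly one more factor of $1/\epsilon$, up to logarithms.

### 1.1 Other Related Work

**Sample Complexity.** Revenue maximization from samples without signals is studied in [1, 3, 7, 9], among other papers. Our lower bounds use two-point testing as in Huang, Mansour, and Roughgarden [9], and the packing of scaled copies from [2]. Xie, Zhu, and Shishkin [13] give tight rates for pricing with a continuous covariate. They assume smoothness and strong concavity in place of an order.

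**Shape Constraints.** The closest statistical work that we know is by Henzi [8]. He estimates conditional distribution functions under second-order dominance, with rates under Lipschitz conditions on the dependence on the covariate. We know of no earlier sample complexity bound for the signals model under an order weaker than the first.

Total variation penalties are classical [10], as is chaining. The summation over scales in Lemma 4.6 is in the spirit of Young's integral [14].

### 1.2 Future Directions

For regular distributions and even $k\ge4$, our bounds differ by a factor of $1/\epsilon$. We have not optimized logarithmic factors. All our results concern one bidder, and the corresponding threshold for many bidders is open.

## 2 Preliminaries

**Notations.** The order $k\ge2$ is a fixed integer. Positive constants $C,c$, and those in $\lesssim$, may depend on $k$. The notation $\tilde O$ hides powers of $\log(1/\epsilon)$ and $\log(1/q)$. A *dyadic* number is an integer power of two. We take $\epsilon$ small, and in upper bounds we round it up to a dyadic number. Let $\Lambda=\log_2(1/\epsilon)$.

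### 2.1 Single Bidder Revenue Maximization

For a distribution $D$ on $[0,\infty)$, let
$$Q(t)=\Pr[v\ge t],\qquad \mathrm{rev}(t)=tQ(t),\qquad R(D)=\sup_t\mathrm{rev}(t).$$
A truthful, individually rational mechanism for one bidder earns no more than a randomized posted price [11], so we consider only prices.

We call $D$ *regular* if $1/Q$ is convex on $[0,\infty)$, with $+\infty$ allowed. For distributions with a density, this is the usual monotonicity of virtual values [4]. The definition also admits point masses.

We write $D\preceq_kD'$ if $\mathbf E_D(t-v)_+^{k-1}\ge\mathbf E_{D'}(t-v)_+^{k-1}$ for all $t$. Dominance of any order implies dominance of all higher orders. Integration by parts gives
$$t^{k-1}-\mathbf E(t-v)_+^{k-1}=(k-1)\int_0^t(t-u)^{k-2}Q(u)\,du.\tag{1}$$

### 2.2 Signals Model

The seller receives $m$ i.i.d. pairs $(v,\sigma)$, where $v\sim D^\sigma$. She then sees the signal of a fresh bidder and posts a price. Our algorithms use only the order of the signals, with random tie-breaking. We may therefore take $\sigma$ uniform on $[0,1]$.

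Write $R(\sigma)=R(D^\sigma)$ and $\mathrm{Opt}=\int_0^1R(\sigma)\,d\sigma$, assumed positive and finite. An instance is

- *$k$-ordered* if $\sigma<\sigma'$ implies $D^\sigma\preceq_kD^{\sigma'}$;
- *regular* if every $D^\sigma$ is regular;
- *$q$-bounded* if $\int_{1-q}^1R(\sigma)\,d\sigma\le\epsilon\,\mathrm{Opt}$.

The last condition is the tail condition of [2] with $q=q(\epsilon)$. Approximation ratios refer to expected revenue.

### 2.3 Price Schedules

A *schedule* is a step function $p:[0,1]\to[0,\infty)$. Let $V(p)$ be its total variation after extension by zero outside $[0,1]$. Let $\mathrm{Rev}(p)$ be its expected revenue, and let $\mathrm{Reg}(p)=\mathrm{Opt}-\mathrm{Rev}(p)$. Define the grids
$$\Gamma_b=\{0\}\cup\{2^e(1+j2^{-b}):e\in\mathbb Z,\ 0\le j<2^b\},\qquad \Gamma=\Gamma_\Lambda.$$

**Lemma 2.1 (Rounding).** For every schedule $p$ and $b\ge0$, there is a map $\pi$ into $\Gamma_b$ with $(1+2^{-b})^{-2}y\le\pi(y)\le y$ and $V(\pi\circ p)\le V(p)$.

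*Proof.* Let $n(y)$ be the total variation of $\mathbf 1[p\ge y]$, so that $\int n=V(p)$. For a positive grid point $g$ with neighbors $g^-<g<g^+$, choose $y_g\in[g,g^+]$ with $(g^+-g)\,n(y_g)\le\int_g^{g^+}n$. Set $\pi(y)=\sum_g(g-g^-)\mathbf 1[y\ge y_g]$. This rounds down by less than two grid steps. Since $g-g^-\le g^+-g$, the variation does not increase. ∎

## 3 Main Results

Table 1 summarizes the bounds.

| Order | Distributions | Lower Bound | Upper Bound |
|---|---|---|---|
| $1$ | Regular | $\tilde\Omega(\epsilon^{-4})$ [2] | $\tilde O(q^{-1}\epsilon^{-3})$ [2] |
| $2$ | Regular | $\tilde\Omega(\epsilon^{-4})$ [2] | $\tilde O(q^{-1}\epsilon^{-3})$ |
| odd $k\ge3$ | Regular | $\Omega(q^{-1}\epsilon^{-k})$ | $\tilde O(q^{-1}\epsilon^{-k})$ |
| even $k\ge4$ | Regular | $\Omega(q^{-1}\epsilon^{-k})$ | $\tilde O(q^{-1}\epsilon^{-k-1})$ |
| $k\ge2$ | Support in $[1,4]$ | $\Omega(\epsilon^{-k-2})$ | $\tilde O(\epsilon^{-k-2})$ |

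*Table 1: Sample complexity for one bidder. The new lower bounds that involve $q$ assume $q\le\epsilon/4$.*

### 3.1 Sample Complexity: Regular Distributions

**Theorem 3.1 (Lower bound).** Fix $k\ge2$ and a constant $A\ge1$. Let $\epsilon$ be sufficiently small and $q\le\epsilon/4$. A $1-A\epsilon$ approximation on all regular, $k$-ordered, $q$-bounded instances requires $\Omega(q^{-1}\epsilon^{-k})$ samples. This holds even if each $D^\sigma$ is either the point mass at zero or has a nondecreasing density on an interval, and hence is MHR.

**Theorem 3.2 (Upper bound).** Fix an odd $k\ge3$. Algorithm 1 (Section 6.1) runs in polynomial time. With $\tilde O(q^{-1}\epsilon^{-k})$ samples, it is a $1-O(\epsilon)$ approximation on all regular, $k$-ordered, $q$-bounded instances.

For even $k$, apply Theorem 3.2 with order $k+1$. Together, the two theorems show that the bound $\tilde O(q^{-1}\epsilon^{-3})$ holds exactly for orders at most three.

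### 3.2 Sample Complexity: Beyond Regular Distributions

**Theorem 3.3.** Fix $k\ge2$. For $k$-ordered instances with values in $[1,4]$, a $1-O(\epsilon)$ approximation requires $\Omega(\epsilon^{-k-2})$ samples, and $O(\epsilon^{-k-2}\Lambda^3)$ samples suffice.

### 3.3 Bounded Price Variation

**Theorem 3.4.** Fix an odd $k\ge3$ and a constant $c_0\in(0,1]$. Suppose that on an interval of signals the distributions are regular and $k$-ordered, with $c_0\le R(\sigma)\le1$. Then some $\Gamma$-valued schedule $p\le1/\epsilon$, equal to zero outside the interval, satisfies
$$\mathrm{rev}_\sigma(p(\sigma))\ge(1-4\epsilon)R(\sigma)\ \text{ on the interval},\qquad V(p)\le\epsilon^{1-k}\Lambda^{O(1)}.$$

### 3.4 Concentration Inequality for Price Schedules

Let $\widehat{\mathrm{Rev}}(p)$ be the average revenue of $p$ on the samples. The next theorem needs no order assumption.

**Theorem 3.5.** Consider a regular instance and $m\ge1/\epsilon$. Let $H=m\,\mathrm{Opt}/\epsilon$ and $\lambda=C\log^5m/(\epsilon m)$ for a sufficiently large $C$. With probability at least $1-\epsilon$, every $\Gamma$-valued schedule $p\le H$ satisfies
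$$|\widehat{\mathrm{Rev}}(p)-\mathrm{Rev}(p)|\le\tfrac12\mathrm{Reg}(p)+2\epsilon\,\mathrm{Opt}+\lambda V(p).$$

### 3.5 Organization of the Proofs

Sections 4 and 5 prove Theorems 3.4 and 3.5. Section 6 proves the two bounds for regular distributions, and Section 7 proves Theorem 3.3. The lower bounds can be read independently of Sections 4 and 5.

## 4 Proof of Bounded Price Variation

In this section, constants may also depend on $c_0$. Let $K=\Theta(\Lambda^{k+1})$ be dyadic, with a sufficiently large leading constant. No constant in $\lesssim$ depends on $K$. Derivatives of nonsmooth functions are distributional.

### 4.1 Revenue Curves in Log-Price

Let $D$ be regular with $R=R(D)>0$. Define
$$r(x)=\mathrm{rev}(e^x),\qquad G(x)=\frac1{(k-2)!}\int_{-\infty}^x(1-e^{y-x})^{k-2}r(y)\,dy.$$
By (1), $D_i\preceq_kD_j$ if and only if $G_i\le G_j$ pointwise. For $a\ge1$, the operator $\partial+a$ maps $(1-e^{-u})_+^a$ to $a(1-e^{-u})^{a-1}\mathbf 1[u>0]$. Hence
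$$\mathcal LG=r',\qquad\text{where }\ \mathcal L=\partial^2(\partial+1)\cdots(\partial+k-2).$$
The operator $\mathcal L$ is monic of order $k$ and has nonnegative coefficients. Adjoints are denoted by a star.

Since $Q(u)\le\min\{1,R/u\}$, we have
$$0\le G(x)\le R\,(1+\ln_+(e^x/R)).\tag{2}$$
In particular, $G(x)\le1+x_+$ when $R\le1$.

Let $U=1/Q$. For $t=e^x$ below the top of the support, set $\mu(x)=U(t)-tU'(t)$, using the right derivative. Elsewhere set $\mu=-\infty$. Convexity of $U$ makes $\mu$ nonincreasing, with $\mu(-\infty)=1$. Differentiation gives
$$(1/r)'=-\mu e^{-x},\qquad r'=\mu e^{-x}r^2.\tag{3}$$
Define the *peak* $z$ and the *cliff* $\zeta\ge z$, possibly infinite, by
$$z=\sup\{x:\mu(x)>0\},\qquad\zeta=\sup\{x:\mu(x)>-K\}.$$

**Lemma 4.1.** Suppose $R\le1$.

(a) The curve $r$ is nondecreasing up to $z$ and nonincreasing afterwards. For $x<z$,
$$0\le r'(x)\le e^{-x},\qquad \frac1{r(x)}-\frac1R=\int_x^z\mu(y)e^{-y}dy\le e^{-x}.$$

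(b) On $(-\infty,\zeta)$, we have $|r'|\le Ke^{-x}$ and $r''\le Ke^{-x}+2K^2e^{-2x}$.

(c) For $u>0$, we have $1/r(\zeta+u)\ge1/R+Kue^{-\zeta-u}$.

*Proof.* Parts (a) and (c), and the first bound in (b), follow from (3). Since $\mu$ is nonincreasing, differentiating again gives $r''\le-\mu e^{-x}r^2+2\mu^2e^{-2x}r^3$. This proves the second bound. ∎

**Lemma 4.2.** If $D_i\preceq_kD_j$ are regular, then $R_i\le C_0R_j$, where $C_0$ depends only on $k$.

*Proof.* We may assume $R_i>0$ and scale so that $R_i=1$. Then $z_i\ge0$, and Lemma 4.1(a) gives $Q_i\ge1/2$ on $[0,1]$. Thus $c\le G_i(0)\le G_j(0)$. By (2), $R_j\gtrsim1$. ∎

We also need an elementary estimate for differential equations.

**Lemma 4.3.** Let $\mathcal P$ be a monic factor of $\mathcal L$ of order $n\ge1$. Let $d\le1$, and let $J\subseteq I$ be intervals with lengths in $[d/4,10d]$. If $|\mathcal PZ|\le E$ on $I$, then
$$|Z^{(a)}|\lesssim d^{-a}\Big(Ed^n+d^{-1}\int_J|Z|\Big)\quad\text{on }I,\qquad0\le a\le n.$$
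Moreover, some $Z_0$ with $\mathcal PZ_0=\mathcal PZ$ satisfies $|Z_0|\lesssim Ed^n$ on $I$.

*Proof.* Rescale $I$ to unit length. The coefficients of the rescaled monic operator lie in a compact set. Let $Z_0$ be the solution with zero initial data. Variation of constants gives $|Z_0^{(a)}|\lesssim Ed^{n-a}$ in the original scale. The difference $Z-Z_0$ lies in the finite-dimensional kernel of $\mathcal P$. On that kernel, the average absolute value over $J$ controls all rescaled derivatives, uniformly by compactness. ∎

### 4.2 From Price Paths to Descents

It suffices to prove Theorem 3.4 for finite chains, with a bound independent of their length. Indeed, each signal has finitely many admissible prices, namely grid points in $[c_0/2,1/\epsilon]$. By compactness, some assignment to all signals obeys the variation bound on every finite subset. It takes finitely many values and has finite variation, so it is a step function.

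Fix a finite chain $D_1\preceq_kD_2\preceq_k\cdots$. Put $\bar z_l=\min\{z_l,\ln(1/\epsilon)\}$, and define $a_l<\bar z_l$ by
$$\int_{a_l}^{\bar z_l}\mu_l(y)e^{-y}dy=\epsilon.\tag{4}$$
By Lemma 4.1(a), every price in $[e^{a_l},e^{\bar z_l}]$ earns at least $(1-2\epsilon)R_l$ on $D_l$.

Start from price zero. At step $l$, move to the nearest point of this interval. Rounding the resulting path to $\Gamma$ by Lemma 2.1 loses at most another factor of $1-2\epsilon$. It remains to bound the variation of the unrounded path.

Between two consecutive rises, or after the last rise, any fall of the path runs from some $e^{a_i}$ to some $e^{\bar z_j}$ with $i<j$. Call the pair $(i,j)$ a *descent*, of *size* $e^{a_i}-e^{\bar z_j}>0$. Descents occupy disjoint intervals of indices. The total variation is at most $2/\epsilon$ plus twice their total size.

Consider a descent. Since $\bar z_j<a_i<\ln(1/\epsilon)$, we have $\bar z_j=z_j$. Call $z=z_j\in[\ln c_0,\ln(1/\epsilon)]$ its *location*.

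The integrand in (4) for $l=i$ is at most $1/c_0$. Hence the points $y<z+c_0\epsilon/2$ contribute at most $\epsilon/2$. On the remaining range, the integral of $1/\min\{y-z,1/K\}$ is $O(K\Lambda)$. So there is $y\in[a_i,\bar z_i)$ with $y\ge z+c_0\epsilon/2$ and
$$\mu_i(y)e^{-y}\min\{y-z,1/K\}\gtrsim\epsilon/(K\Lambda).$$

Let $\ell$ be the largest dyadic number not exceeding $\min\{y-z,1/K\}$. Then $\ell\gtrsim\epsilon$. On $[z,y]$, Lemma 4.1(a) gives $r_i\ge c_0/2$. By (3) and the monotonicity of $\mu_i$,
$$z_i\ge z+\ell,\qquad r_i'\ge s\ \text{ and }\ r_j'\le0\ \text{ on }(z,z+\ell),\qquad\text{where }s=\frac{c\,\epsilon}{K\Lambda\ell}.\tag{5}$$

**A Direct Count.** Test (5) against a nonnegative smooth bump on $(z,z+\ell)$. Since $\mathcal L(G_j-G_i)=r_j'-r_i'$ and $G_j\ge G_i$, this gives
$$\int_z^{z+\ell}(G_j-G_i)\gtrsim s\ell^{k+1}.$$
By (2) and telescoping, these integrals sum to $O(\Lambda^2)$ over all descents. Thus there are $\tilde O(1/\epsilon)$ descents with $\ell=1/K$. Their total size is $\tilde O(\epsilon^{-2})$, which is within our budget.

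For small $\ell$, this count is too large by up to a factor of $1/\epsilon$. It allows all locations to be used at once. We need a better count.

Divide the remaining descents into $\tilde O(1)$ *classes*. Within a class, $\ell$ is fixed and all locations lie in an interval $[x_0,x_0+1/K]$ with $x_0\ge\ln c_0$. Put $\rho=e^{-x_0}$. Then $s\le\rho\lesssim1$, by (5) and Lemma 4.1(a).

**Proposition 4.4.** A class contains $\tilde O(\rho s^{-2}\ell^{-k})$ descents.

Each descent in the class has size at most $e^y-e^z\lesssim\ell/\rho$. So the proposition bounds their total size by
$$\tilde O(s^{-2}\ell^{1-k})=\tilde O(\epsilon^{-2}\ell^{3-k})\le\tilde O(\epsilon^{1-k}),$$
which proves Theorem 3.4. The rest of this section proves the proposition for a fixed class.

### 4.3 Cliffs Move Slowly

We first show that retreating to a peak with a nearby cliff forces $G$ to rise on the left of that peak.

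**Lemma 4.5.** Let $D_i\preceq_kD_j$ be members of the chain, with $z_j\in[x_0,x_0+2/K]$. Let $0<\delta\le2/K$. If $z_i\ge z_j+\delta$ and $\zeta_j\le z_j+\delta/2$, then
$$\int_{z_j-5\delta}^{z_j-4\delta}(G_j-G_i)\gtrsim K\rho\,\delta^{k+1}.$$

*Proof.* Fix a nonnegative $C^k$ function $\phi_0$ that equals $u_+^{k+1}$ for $u\le5$ and vanishes for $u\ge6$. Let $\phi(x)=\phi_0((z_j+\delta-x)/\delta)$. Since $\mathcal L$ has nonnegative coefficients, $\mathcal L^*\phi\ge0$ outside $J=[z_j-5\delta,z_j-4\delta]$. Therefore
$$\int\phi\,d(r_j-r_i)=\int(G_j-G_i)\,\mathcal L^*\phi\ \ge-C\delta^{-k}\int_J(G_j-G_i).$$

We bound the left side from above. The curve $r_i$ is nondecreasing on the support of $\phi$. The part of $r_j$ before its peak contributes at most $C\rho\delta$. By Lemma 4.1(c) and $K\rho\delta\lesssim1$, the curve $r_j$ falls by at least $cK\rho\delta$ on $[z_j,z_j+3\delta/4]$, where $\phi\ge4^{-k-1}$. For large $K$, the left side is thus at most $-cK\rho\delta$. ∎

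**Lemma 4.6 (Blocks).** Let $\epsilon\lesssim d\le1/K$. Consider a subchain whose members all satisfy $z_l\in[x_0,x_0+2/K]$ and $\zeta_l\le z_l+d$. It can be cut into $O(\rho^{-1}d^{-k})$ consecutive blocks $B$ with the following properties. The peaks in $B$ lie within $2d$ of a point $x_B$, and
$$\sum_B\int_{x_B-7d}^{x_B-2d}h_B\lesssim Kd,$$
where $h_B$ is the last function $G$ in $B$ minus the first.

*Proof.* Number the subchain $1,\dots,n$. For $2d\le\eta\le2/K$, define the *$\eta$-partition* greedily. The first member of a block is its *anchor*. A new block starts when a peak differs from the current anchor's peak by more than $\eta$. Let $N_\eta$ be the number of blocks.

The blocks $B$ in the statement are those of the $2d$-partition, with $x_B$ the anchor's peak. For $l\in B$, put $x_l=x_B-2d$, so that $z_l-4d\le x_l\le z_l$. Define
$$y_l=\min\{x_l,x_{l+1}\},\qquad W(u)=\sum_{l<n}(G_{l+1}-G_l)(y_l-u),\qquad S=\sup_{u\ge0}e^{-u}W(u).$$
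Every summand of $W$ is nonnegative and continuous, and $S$ is finite by (2). We bound $N_\eta$ in terms of $S$, and then $S$ in terms of $N_\eta$.

**Step 1: Bounding the number of blocks.** Suppose consecutive anchors $i<j$ of the $\eta$-partition have $\delta=z_i-z_j>\eta$. Lemma 4.5 applies, because $d\le\delta/2$.

For $i\le l<j$, we have $|y_l-z_j|\le2\delta$. So the interval in that lemma lies in $[y_l-7\delta,y_l]$. It follows that the number of such downward steps with $\delta\in(\Delta,2\Delta]$, for $\Delta\le2/K$, is at most
$$\frac{C}{K\rho\Delta^{k+1}}\int_0^{14\Delta}W\lesssim\frac S{K\rho\Delta^k}.$$
Summing over $\Delta=\eta,2\eta,4\eta,\dots$, the downward steps have total length $O(S/(K\rho\eta^{k-1}))$. The upward steps have total length at most $2/K$ more. Every step is longer than $\eta$, so
$$N_\eta\lesssim\frac{1+S/K}{\rho\,\eta^k}.\tag{6}$$

**Step 2: Bounding $S$.** Fix a smooth function $\theta$ supported in $[1,2]$, with integral one and with vanishing moments of orders $1,\dots,k-1$. Let $\theta_L(u)=\theta(u/L)/L$. Then $\theta_L-\theta_{2L}=\phi_L^{(k)}$, where $\phi_L(u)=L^{k-1}\phi(u/L)$ for a fixed smooth $\phi$ supported in $[1,4]$. By continuity of $W$, for every $u_0\ge0$,
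$$W(u_0)=\int W(u_0+u)\,\theta_{1/K}(u)\,du+\sum_{\text{dyadic }L<1/K}\int W(u_0+u)\,\phi_L^{(k)}(u)\,du.\tag{7}$$
In the first term, all functions $G_{l+1}-G_l$ are evaluated in one interval of length $O(1/K)$. Telescoping and (2) bound this term by $C\Lambda$.

Let $M=C_1\Lambda$ for a large constant $C_1$. For the term of scale $L$, use the $\eta$-partition with $\eta=\max\{2d,L/M\}$. If $l$ and $l+1$ are in the same block, let $\tilde y_l$ be the minimum of $x_{l'}$ over that block. Otherwise let $\tilde y_l=y_l$. Then $0\le y_l-\tilde y_l\le\Delta_L$, where $\Delta_L=0$ if $\eta=2d$, and $\Delta_L=4L/M$ otherwise.

Replace the term of scale $L$ by
$$\sum_{l<n}\int(G_{l+1}-G_l)(\tilde y_l-u_0-u)\,(\mathcal L\phi_L)(u)\,du.\tag{8}$$
This replaces $\phi_L^{(k)}$ by $\mathcal L\phi_L$ and shifts it by at most $\Delta_L$. Each kernel changes by at most $C(1+\Delta_L/L^2)$, and only on $[L,5L]$. Since all summands of $W$ are nonnegative, the total change is at most $CSe^{u_0}(L+\Delta_L/L)$.

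The sum (8) telescopes inside each block. It leaves $O(N_\eta)$ terms of the form
$$\pm\int G_l(x-u)(\mathcal L\phi_L)(u)\,du=\pm\int r_l'(x-u)\,\phi_L(u)\,du,$$
with $x_0-4/K-u_0\le x\le z_l$. By Lemma 4.1(a), each has absolute value at most $Ce^{u_0}\rho L^k$.

There are $O(\Lambda)$ scales with $\Delta_L\ne0$, and $\sum_L(L/\eta)^k\lesssim\Lambda M^k$. Combining these estimates with (6) and (7) gives
$$S\le C\Lambda+CS\Big(\frac1K+\frac\Lambda M\Big)+C\Lambda M^k\Big(1+\frac SK\Big).$$
Choose $C_1$ large, and then $K$ a large multiple of $\Lambda M^k$. The right side is then at most $S/2+K/2$, so $S\le K$.

Now (6) gives the number of blocks. Inside a block $B$, we have $y_l=x_B-2d$. So the sum in the statement is at most $\int_0^{5d}W\lesssim Kd$. ∎

### 4.4 Amortization Away from Cliffs

The next lemma is where the parity of $k$ is used.

**Lemma 4.7 (Energy).** Let $\ell\le d\le1/K$. Consider $n\ge1$ descents in the class, with locations in $[y,y+d/8]$. Suppose that in each descent both cliffs exceed its location by more than $d/2$. Let $I=[y-d/2,y+d/2]$, and let $h$ be the last function $G$ in these descents minus the first. Then
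$$n\,s^2\ell^k\lesssim K^2\rho^2d^k+\frac{K\rho}d\int_Ih.$$

*Proof.* Put $\kappa=(k+1)/2$. Factor $\mathcal L=\mathcal M\mathcal N$ into monic operators of orders $\kappa-1$ and $\kappa$. Fix a smooth cutoff $0\le\chi\le1$, supported inside $I$ and equal to one on $[y,y+d/4]$, with $|\chi^{(a)}|\lesssim d^{-a}$. Inner products and norms below are in $L_2(\chi)$.

For each of the $2n$ distributions, let $Y$ be $\mathcal NG$ minus its orthogonal projection onto $\ker\mathcal M$. Then $\mathcal MY=r'$, and $Y$ has the least norm among all solutions of this equation.

By Lemma 4.1(b), $|r'|\lesssim K\rho$ and $r''\lesssim K^2\rho\le K\rho/d$ on $I$. The second assertion of Lemma 4.3 gives $\|Y\|^2\lesssim K^2\rho^2d^k$. Its first assertion, with $J=[y,y+d/4]$ and Cauchy–Schwarz, then gives
$$|Y^{(a)}|\lesssim K\rho\,d^{\kappa-1-a}\qquad(0\le a\le\kappa-1).$$
Differentiating $\mathcal MY=r'$ gives the one-sided bound $Y^{(\kappa)}\le CK\rho/d$. By the product rule,
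$$(-1)^\kappa\mathcal N^*(\chi Y)\le CK\rho/d.$$

List the $2n$ distributions in order. Let $Y_-,Y_+$ belong to consecutive members, with $G_-\le G_+$. For either $Z\in\{Y_-,Y_+\}$, orthogonality to $\ker\mathcal M$ gives
$$(-1)^\kappa\langle Y_+-Y_-,Z\rangle=\int(G_+-G_-)\,(-1)^\kappa\mathcal N^*(\chi Z)\le\frac{CK\rho}d\int_I(G_+-G_-).$$
We have the two identities
$$\begin{aligned}\|Y_+-Y_-\|^2&=\|Y_-\|^2-\|Y_+\|^2+2\langle Y_+-Y_-,Y_+\rangle\\&=\|Y_+\|^2-\|Y_-\|^2-2\langle Y_+-Y_-,Y_-\rangle.\end{aligned}$$
Use the first if $\kappa$ is even and the second if $\kappa$ is odd. Summing along the list yields
$$\sum\|Y_+-Y_-\|^2\lesssim K^2\rho^2d^k+\frac{K\rho}d\int_Ih.$$

Finally, consider a descent $(i,j)$ with location $z$. By (5), $\mathcal M(Y_j-Y_i)\le-s$ on $(z,z+\ell/8)$, where $\chi=1$. Take a nonnegative bump $\phi$ on this interval with $\int\phi\gtrsim\ell$ and $\|\mathcal M^*\phi\|\lesssim\ell^{3/2-\kappa}$. Cauchy–Schwarz gives $s\ell\lesssim\ell^{3/2-\kappa}\|Y_j-Y_i\|$. So each descent contributes at least $cs^2\ell^k$ to the sum. ∎

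### 4.5 Proof of Proposition 4.4

For a descent $(i,j)$ with location $z$, let $g=\min\{\zeta_i,\zeta_j\}-z\ge0$. There are three cases.

**Case 1: $g>1/K$.** Divide the range of locations into eight equal parts. Apply Lemma 4.7 to each part with $d=1/K$. Since $h\lesssim\Lambda$ by (2), there are $\tilde O(\rho s^{-2}\ell^{-k})$ such descents.

**Common setup for the other cases.** If $\ell/2<g\le1/K$, let $d\in[\ell,1/K]$ be the dyadic number with $d/2<g\le d$. If $g\le\ell/2$, let $d=\ell$. We treat separately each case and each of the $O(\Lambda)$ values of $d$.

In each descent, mark a distribution that attains the minimum defining $g$. Its peak and its cliff both lie in $[z,z+d]$. Apply Lemma 4.6 to the subchain of marked distributions. This also divides the descents into blocks.

Discard the first and last descent of each block. The number discarded is $O(\rho^{-1}d^{-k})\le O(\rho s^{-2}\ell^{-k})$, because $s\le\rho$ and $\ell\le d$. The remaining descents of a block $B$ lie between its first and last marked distributions. Their increments of $G$ are therefore accounted for in $h_B$.

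**Case 2: $g\le\ell/2$.** Since $\zeta_i\ge z_i\ge z+\ell$, the marked distribution is $j$. Lemma 4.5, with $\delta=d=\ell$, shows that each remaining descent contributes at least $cK\rho d^{k+1}$ to $\int_{x_B-7d}^{x_B-2d}h_B$. By Lemma 4.6, there are $O(\rho^{-1}\ell^{-k})\le O(\rho s^{-2}\ell^{-k})$ of them.

**Case 3: $d/2<g\le d$.** The locations in block $B$ lie in $[x_B-3d,x_B+2d]$. Divide this range into forty intervals $[y,y+d/8]$. Consider the remaining descents in one of them.

The function $h$ in Lemma 4.7 satisfies $0\le h\le h_B$. It also satisfies $|\mathcal Lh|\lesssim K\rho$ on $[x_B-7d,y+d/2]$, since this interval precedes both relevant cliffs. By Lemma 4.3,
$$\sup_Ih\lesssim K\rho d^k+\frac1d\int_{x_B-7d}^{x_B-6d}h_B.$$
Insert this in Lemma 4.7 and sum over intervals and blocks. By Lemma 4.6, the number $n$ of remaining descents satisfies
$$n\,s^2\ell^k\lesssim\rho^{-1}d^{-k}\cdot K^2\rho^2d^k+K\rho\cdot K\lesssim K^2\rho.$$
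This proves Proposition 4.4, and hence Theorem 3.4. ∎

## 5 Proof of Concentration Inequality for Price Schedules

We prove Theorem 3.5. Write $f_y(v)=y\mathbf 1[v\ge y]$ and $f_p(v,\sigma)=f_{p(\sigma)}(v)$. Let $\widehat{\mathbf E}$ denote the sample average.

**A Uniform Bound.** There are $O(\log m)$ dyadic numbers $P\in[\epsilon\mathrm{Opt}/2,H]$. Call $\xi(v,\sigma)$ a *$(P,n)$-function* if $[0,1]$ splits into $n$ intervals, on each of which $\xi=f_y-f_{y'}$ for some $y,y'\in\Gamma\cap(\{0\}\cup[P/4,2P])$. We claim that, with probability at least $1-\epsilon$, all such functions satisfy
$$|\widehat{\mathbf E}\xi-\mathbf E\xi|\lesssim\sqrt{\frac{n\,\mathbf E\xi^2\,\log m}m}+\frac{Pn\log m}m.\tag{9}$$

Cut $[0,1]$ into $m$ equal cells. There are $m^{O(n)}$ functions whose intervals are unions of cells. Bernstein's inequality and a union bound give (9) for all of them.

With high probability, every cell also contains $O(\log m)$ samples. Given a general $\xi$, set it to zero on the at most $n$ cells that contain a breakpoint. The result is a $(P,3n)$-function of the previous kind, with no larger second moment. Both means change by $O(Pn\log m/m)$. This proves the claim.

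**Chaining.** Fix a $\Gamma$-valued schedule $p\le H$, and write $V=V(p)$. Put $p_\Lambda=p$. For $b=\Lambda,\dots,1$, obtain $p_{b-1}$ by rounding $p_b$ to $\Gamma_{b-1}$ with Lemma 2.1. Put $p_{-1}=0$. Then
$$f_p=\sum_{b=0}^\Lambda\sum_{\text{dyadic }P}\xi_{b,P},\qquad\xi_{b,P}=(f_{p_b}-f_{p_{b-1}})\,\mathbf 1[P\le p_b<2P].$$
At each signal, the terms with $P<\epsilon\mathrm{Opt}/2$ telescope to a function with values in $[0,\epsilon\mathrm{Opt}]$. They contribute at most $\epsilon\mathrm{Opt}$ to the deviation.

Consider one of the $O(\log^2m)$ other terms, and assume it is not identically zero. Since $p_{b-1}$ is a function of $p_b$, this term changes only at jumps of $p_b$ with an endpoint in $[P,2P)$. Such jumps have size at least $2^{-b-1}P$. So $\xi_{b,P}$ is a $(P,n)$-function with $n\lesssim2^bV/P$.

**Variance.** For $y'\le y$, direct calculation gives
$$\mathbf E[(f_y-f_{y'})^2\mid\sigma]=(y-y')\,\mathrm{rev}_\sigma(y)+y'\big(\mathrm{rev}_\sigma(y')-\mathrm{rev}_\sigma(y)\big).$$
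Take $y'=p_{b-1}(\sigma)$ and $y=p_b(\sigma)\le p(\sigma)$. A regular revenue curve is unimodal, so
$$\mathrm{rev}_\sigma(y)\ge\min\{\mathrm{rev}_\sigma(y'),\mathrm{rev}_\sigma(p(\sigma))\}.$$
The last difference in the variance formula is therefore at most $R(\sigma)-\mathrm{rev}_\sigma(p(\sigma))$. Also $y-y'\lesssim2^{-b}P$. Hence
$$\mathbf E\xi_{b,P}^2\lesssim2^{-b}P\,\mathrm{Opt}+P\,\mathrm{Reg}(p).$$

Put $\tau=V\log m/(\epsilon m)$. Since $2^b\le1/\epsilon$, inequality (9) bounds the deviation of each term by
$$C\sqrt{\tau\,(\epsilon\mathrm{Opt}+\mathrm{Reg}(p))}+C\tau.$$
By the AM–GM inequality, the sum over all $O(\log^2m)$ terms is at most $\frac12(\epsilon\mathrm{Opt}+\mathrm{Reg}(p))+C\tau\log^4m$. Adding the contribution of the small prices proves the theorem. ∎

## 6 Signals Model with Regular Distributions

### 6.1 Upper Bound

> **Algorithm 1: Penalized empirical pricing**
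>
> **Samples:** $(v_1,\sigma_1),\dots,(v_m,\sigma_m)$, in increasing order of signal.
>
> **Parameter:** $\epsilon$, with $\lambda$ as in Theorem 3.5.
>
> 1. With $p_0=p_{m+1}=0$, choose $p_1,\dots,p_m\in\Gamma$ to maximize
> $$\frac1m\sum_{i=1}^mp_i\mathbf 1[v_i\ge p_i]-\lambda\sum_{i=0}^m|p_{i+1}-p_i|.$$
> 2. Offer the bidder $p_i$, where $i$ is the number of sample signals not exceeding hers.

Round the sample values down to $\Gamma$, which does not change the objective. The objective is linear in any one price level until that level meets another level or a sample value. Lowering a level onto a sample value can only add sales. So some maximizer uses only zero and the rounded sample values. We use such a maximizer, which dynamic programming finds in $O(m^3)$ steps.

The resulting schedule $\hat p$ maximizes $\widehat{\mathrm{Rev}}-\lambda V$ over all $\Gamma$-valued schedules.

*Proof of Theorem 3.2.* We first construct a comparison schedule. Let $\bar R(\sigma)=\sup_{\sigma'\le\sigma}R(\sigma')$. By Lemma 4.2 and the tail condition,
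$$\bar R(\sigma)\le C_0R(\sigma),\qquad\bar R(1-q)\le C_0\,\epsilon\,\mathrm{Opt}/q.$$
Post price zero when $\sigma>1-q$ or $\bar R(\sigma)\le\epsilon\mathrm{Opt}$. This loses at most $2\epsilon\mathrm{Opt}$.

The remaining signals split into intervals on which $\bar R\in(P/2,P]$ for a dyadic $P$. On each interval, divide the values by $P$ and apply Theorem 3.4 with $c_0=1/(2C_0)$. Summing over $P$, we obtain a $\Gamma$-valued schedule $p$ with
$$\mathrm{Reg}(p)\le6\epsilon\mathrm{Opt},\qquad V(p)\le\tilde O(q^{-1}\epsilon^{2-k})\,\mathrm{Opt},\qquad p\lesssim\mathrm{Opt}/q.$$
For a sufficiently large $m=\tilde O(q^{-1}\epsilon^{-k})$, we have $p\le H$ and $\lambda V(p)\le\epsilon\mathrm{Opt}$.

Since $\Pr[v\ge t]\le\mathrm{Opt}/t$, all sample values are at most $H$ with probability at least $1-\epsilon$. In that event $\hat p\le H$. Apply Theorem 3.5 to both $p$ and $\hat p$, and use the optimality of $\hat p$. With probability at least $1-2\epsilon$,
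$$\mathrm{Reg}(\hat p)\le3\,\mathrm{Reg}(p)+4\lambda V(p)+8\epsilon\mathrm{Opt}\le30\epsilon\mathrm{Opt}.$$
Revenue is nonnegative, so the algorithm is a $1-32\epsilon$ approximation in expectation. ∎

### 6.2 Lower Bound

We first isolate the testing argument.

**Lemma 6.1.** Suppose that for every small $w>0$ there are $N=N(w)$ pairs of distributions $D_i^\pm$ such that:

1. $D_i^\pm\preceq_kD_{i+1}^\pm$ for all choices of signs;
2. all optimal revenues lie in $[1/2,2]$;
3. $D_i^+$ and $D_i^-$ are at total variation distance at most $Cw$;
4. every price loses at least $cw$ on one of $D_i^+$ and $D_i^-$.

Let $w=16A\epsilon/c$ and $q\le\epsilon/4$, for a constant $A\ge1$. Then a $1-A\epsilon$ approximation on $k$-ordered, $q$-bounded instances requires $\Omega(N/q)$ samples. The hard instances use only the $D_i^\pm$ and, when $q<\epsilon/4$, the point mass at zero.

*Proof.* Let $\pi=4q/\epsilon$. Give value zero to signals below $1-\pi$. Divide the other signals into $N$ equal intervals. On interval $i$, use $D_i^+$ or $D_i^-$ according to an independent fair coin.

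Every resulting instance is $k$-ordered and has $\pi/2\le\mathrm{Opt}\le2\pi$. Its top $q$ signals contribute at most $2q\le\epsilon\mathrm{Opt}$, so it is $q$-bounded.

Fix all coins except the $i$th. The two possible laws of the sample are at total variation distance at most $m(\pi/N)Cw$. If this is at most $1/2$, then the price offered on interval $i$ loses at least $cw$ with probability at least $1/4$, averaged over the coin.

The total expected loss is then at least $\pi cw/4=4A\epsilon\pi>A\epsilon\,\mathrm{Opt}$. So we need $m>N/(2C\pi w)=\Omega(N/q)$. ∎

*Proof of Theorem 3.1.* Let $X$ have the following density $f$ on $[0,8/5]$. It equals $1/4$ up to $1-w$, rises linearly to $5/4$ on $[1-w,1+w]$, and then stays constant.

Fix a smooth function $\beta$, supported in $(-1,1)$ and equal to $u^k/k!$ on $[-1/2,1/2]$. Fix $\gamma\in(0,1/2]$ with $\gamma\|\beta^{(k+1)}\|_\infty\le1/2$. Let $X^\pm$ have densities
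$$f^\pm(t)=f(t)\pm\gamma\,\beta^{(k)}\Big(\frac{t-1}w\Big).$$
These densities are nondecreasing on $[0,8/5]$. So the distributions are regular and MHR, and their revenue curves are concave on the support. Their total variation distance is $O(w)$.

For $|u|\le1/2$, we have
$$(\mathrm{rev}^\pm)'(1+wu)=-u/2\mp\gamma+O(w).$$
For $X^+$, this derivative is at most $-\gamma/4$ when $u\in[-\gamma,0]$. Hence every price at least $1$ loses at least $\gamma^2w/4$. Symmetrically, every price at most $1$ loses that much on $X^-$. The derivative is positive at $1-w$ and negative at $1+w$, so both optimal revenues are $3/4+O(w)$.

Let $D_i^\pm$ be the law of $\alpha_iX^\pm$, where $\alpha_i=1+i/N$ for $1\le i\le N$. Conditions 2–4 of Lemma 6.1 hold. For condition 1, integrating $k$ times gives
$$\mathbf E(t-X^\pm)_+^{k-1}=\mathbf E(t-X)_+^{k-1}\pm\gamma(k-1)!\,w^k\beta\Big(\frac{t-1}w\Big).$$
After scaling by $\alpha_i\in[1,2]$, the perturbation is $O(w^k)$, and it vanishes for $t\le1/2$.

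On the other hand, the difference
$$\mathbf E(t-\alpha_iX)_+^{k-1}-\mathbf E(t-\alpha_{i+1}X)_+^{k-1}$$
is always nonnegative. For $t\ge1/2$, the event $X\in[1/16,1/8]$ alone makes it at least $c/N$. So condition 1 holds with $N=\Theta(w^{-k})$, for a small enough leading constant. Lemma 6.1 completes the proof. ∎

## 7 Extensions

This section drops regularity and proves Theorem 3.3.

**Lower Bound.** For $\alpha\in[1,3/2]$, let $Q_\alpha(t)=\min\{1,\alpha/t\}$ for $t\le4$, and zero afterwards. Every price in $[2,4]$ earns $\alpha$. For a smooth $g$ supported in $(2,4)$, equation (1) shows that adding $g^{(k-1)}$ to $Q_\alpha$ lowers $\mathbf E(t-v)_+^{k-1}$ by $(k-1)!\,g(t)$.

Fix a smooth $0\le\beta\le1$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Place $\lfloor2/w\rfloor$ disjoint cells $[t_j,t_j+w]$ in $[2,4]$. With $u=(t-t_j)/w$, define a wide bump and two narrow bumps:
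$$g_j=\gamma w^k\beta(u),\qquad g_j^+=\gamma w^k\beta(4u-1),\qquad g_j^-=\gamma w^k\beta(4u-2).$$
The narrow bumps have disjoint supports, and $0\le g_j^\pm\le g_j$.

For each $\alpha$ and $j$, form a pair of distributions by perturbing $Q_\alpha$ with $g=\sum_{j'<j}g_{j'}+g_j^\pm$. For a small constant $\gamma$, the density changes by at most $1/16$ on $(2,4)$, so it stays nonnegative. The two members of a pair are at total variation distance $O(w)$.

Let $\beta^*=\max\beta^{(k-1)}>0$. A wide bump raises the revenue of a price by at most $4\gamma\beta^*w$. The narrow bump raises the revenue of some price by at least $8\gamma\beta^*w$. Hence every price outside the narrow bump loses $\Omega(w)$. Conditions 2–4 of Lemma 6.1 follow.

For fixed $\alpha$, the pairs are ordered by $j$, since $g_j^\pm\le g_j$. After the last cell, remove all bumps and raise $\alpha$ by $Cw^k$. This raises $Q_\alpha$ weakly everywhere, and by at least $Cw^k/2$ on $[7/4,2]$. For large $C$, equation (1) shows that this outweighs the removal of the bumps.

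We obtain a chain of $N=\Theta(w^{-k-1})$ pairs. Lemma 6.1 with $q=\epsilon/4$ gives the bound $\Omega(\epsilon^{-k-2})$.

**Upper Bound.** Let $Q$ and $R\in[1,4]$ refer to the current bidder's distribution. Fix a smooth nondecreasing $\Psi$ that is zero on $(-\infty,-2]$ and one on $[-1,\infty)$. Let $p$ range over the multiples of $\epsilon$ in $[1,4]$, and let $w$ range over the dyadic numbers in $[\epsilon,2]$. Define
$$\psi_{p,w}(v)=\Psi\Big(\frac{v-p}w\Big),\qquad\theta_{p,w}=\mathbf E[\psi_{p,2w}-\psi_{p,w}],\qquad S(p)=\mathbf E\psi_{p,\epsilon}=1-\sum_w\theta_{p,w}.$$
Estimate $\theta_{p,w}$ by an average $\hat\theta_{p,w}$ over the $n_w=\lceil C\Lambda^3w/\epsilon^2\rceil$ samples with signals just below the bidder's. Choose $\hat p$ to maximize $p\,(1-\sum_w\hat\theta_{p,w})$, and post $\hat p-2\epsilon$. If there are too few such samples, post zero. For $m\ge C\Lambda^3\epsilon^{-k-2}$, this happens with probability $O(\epsilon)$, and we exclude that event below.

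Put $\delta(p)=R+2\epsilon-pS(p)$. Since $Q(p-\epsilon)\le S(p)\le Q(p-2\epsilon)$, we have $\delta\ge0$ and $\min_p\delta(p)\le3\epsilon$. The posted price earns at least $R-\delta(\hat p)$. Moreover,
$$\theta_{p,w}\le Q(p-4w)-S(p)\le4w+\delta(p).$$

To control the bias, let $\nu(D)=\int_0^4\mathbf E_D(t-v)_+^{k-1}dt$. This quantity is bounded and is nonincreasing along the chain. For $g=\psi_{p,2w}-\psi_{p,w}$ and $v\ge0$, Taylor's formula gives
$$g(v)=\frac{(-1)^k}{(k-1)!}\int_0^4g^{(k)}(t)\,(t-v)_+^{k-1}dt.$$
Conditioned on the signals, the bias of $\hat\theta_{p,w}$ is therefore at most $b_w$ for every $p$, where $b_w$ is $Cw^{-k}$ times the change in $\nu$ across the window.

As in [2], sort all $m+1$ signals and use that the bidder's position is uniform. Telescoping gives $\mathbf Eb_w\lesssim w^{-k}n_w/m$. Thus $\mathbf E\sum_wb_w\lesssim\epsilon$.

By Bernstein's inequality, with conditional probability at least $1-\epsilon$, all $p$ and $w$ satisfy
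$$|\hat\theta_{p,w}-\theta_{p,w}|\le2b_w+C'\sqrt{\frac{(w+\delta(p))\Lambda}{n_w}}+\frac{C'\Lambda}{n_w}\le2b_w+\frac{\epsilon+\delta(p)}{8(\Lambda+2)}.$$
The last step uses $w\ge\epsilon$ and a large constant in $n_w$.

There are $\Lambda+2$ scales $w$. So the estimate of $pS(p)$ errs by at most $\frac12(\epsilon+\delta(p))+8\sum_wb_w$. The optimality of $\hat p$ now gives $\delta(\hat p)\lesssim\epsilon+\sum_wb_w$. The expected loss is $O(\epsilon)\le O(\epsilon)\,\mathrm{Opt}$, which proves Theorem 3.3. ∎
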